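# On the Optimal Trade-off between Multiplier Updates and Oracle Calls for a Class of Composite Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Chen, Zhang and Wen determined, up to logarithms, the first-order complexity of $\min_x f(x)+h(Ax-b)$, where $f$ is $L_f$-smooth, $h$ is convex, and $A$ has full row rank, least singular value $\mu_A$ and condition number $\kappa_A$. Their algorithms smooth $h$ around a multiplier that is updated repeatedly. We determine how far the number of these updates can be reduced. We consider deterministic methods that start at the origin, access $A$ and $h$ only through the smoothing oracle, and make at most $S-1$ updates. The dimension is unrestricted, $\kappa_A\ge2$, and $\epsilon$ is small. For convex $f$ with a solution pair satisfying $\|x^\star\|\le D$ and $\|\lambda^\star\|\le L_fD/\mu_A$, the optimal number of oracle calls is
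$$\Theta\Big(\kappa_A\,(L_fD^2/\epsilon)^{\frac12+\frac1{2(3^S-1)}}\Big).$$
For non-convex $f$ with initial gap at most $\Delta$ and $\|\nabla f(0)\|^2\le L_f\Delta$, it is
$$\Theta\big(\kappa_AT(1+T/S)^{1/4}\big),\qquad T=L_f\Delta/\epsilon^2 .$$
All hidden constants are absolute. In this model, penalty methods therefore have the exact rates $\epsilon^{-3/4}$ and $\epsilon^{-5/2}$. Reaching $\epsilon^{-1/2}$ and $\epsilon^{-2}$ takes $\Theta(\log\log(1/\epsilon))$ and $\Theta(\epsilon^{-2})$ updates, respectively.

## 1 Introduction

The subject of this paper is the problem
$$\min_x\ F(x):=f(x)+h(Ax-b).\tag{1}$$
Here $f$ is $L_f$-smooth and $h$ is proper, closed and convex. The matrix $A$ has full row rank and singular values in $[\mu_A,L_A]$, and $\kappa_A:=L_A/\mu_A$. Taking for $h$ the indicator of a cone $\mathcal K$ gives the constraint $Ax-b\in\mathcal K$.

Zhu, Chen, Zhang and Wen [1] showed that the complexity of (1) is $\tilde\Theta(\kappa_A\sqrt{L_f}D/\sqrt\epsilon)$ for convex $f$ and $\tilde\Theta(\kappa_AL_f\Delta/\epsilon^2)$ for non-convex $f$. Their algorithm class uses $A$ and $h$ through the vectors
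$$\lambda=\operatorname{prox}_{\eta h^\star}\big(\hat\lambda+\eta(Ax-b)\big)\qquad\text{and}\qquad A^{\mathrm T}\lambda .\tag{2}$$
We call $\hat\lambda$ the *center*, and a change of center a *multiplier update*. Quadratic penalty and smoothing methods keep $\hat\lambda=0$. Augmented Lagrangian methods update it once per outer iteration, and primal-dual methods at every step. The algorithms of [1] for general $h$ make $O(\log(1/\epsilon))$ updates in the convex case and $\tilde O(\epsilon^{-2})$ in the non-convex case.

Can the same rates be obtained with fewer updates, or with none? The lower bounds of [1] cannot decide this. They use equality constraints, for which (2) is affine in $\hat\lambda$, so a center formed from earlier answers can simply be added afterwards. We show that for general $h$ the updates are needed, and we find the optimal complexity for every number of them.

**Contribution.** An *$S$-stage method* is a deterministic method that uses $f$, $\nabla f$ and (2), has no other access to $A$ or $h$, and makes at most $S-1$ updates. Table 1 lists our results.

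| Setting | $T$ | $S$ stages | No updates | Stages needed for the rate of [1] |
|---|---|---|---|---|
| Non-convex | $L_f\Delta/\epsilon^2$ | $\Theta(\kappa_AT(1+T/S)^{1/4})$ | $\Theta(\kappa_AT^{5/4})$ | $\Theta(T)$ |
| Convex | $L_fD^2/\epsilon$ | $\Theta\big(\kappa_AT^{\frac12+\frac1{2(3^S-1)}}\big)$ | $\Theta(\kappa_AT^{3/4})$ | $\log_3\log T\pm O(1)$ |

*Table 1. Optimal numbers of oracle calls on the classes of Section 2.2, in unrestricted dimension, for $\kappa_A\ge2$ and $T$ above an absolute constant.*

- The lower bounds hold for polyhedral conic constraints. They allow adaptive penalties, adaptive update times and arbitrary centers, and need no linear span assumption.
- In the non-convex case, the number of updates in [1] is optimal up to logarithms. Our matching algorithm emulates the part of each missing update that past answers determine.
- In the convex case, the number of updates in [1] can be reduced exponentially, and no further. The optimal exponents for $S=1,2,3$ are $3/4$, $9/16$ and $27/52$.

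**Related works.** The closest work is [1], whose suboptimality measures we use. Condat, Sadiev and Richtárik [2] have since obtained the accelerated convex rate for surjective $A$ with a fully split method that updates the multiplier at every step. The lower bounds of Ouyang and Xu [3] and of Liu, Lin and Xu [4] cover penalty and multiplier methods together, so they do not separate them. Li, Deng, Hu and Cui [5] prove matching bounds, in terms of the penalty, for one parametrized family of linearized augmented Lagrangian iterations.

For a fixed center, the standard convex rate is $O(1/\epsilon)$, which needs no rank condition [6, 7]. Tran-Dinh, Alacaoglu, Fercoq and Cevher [8] move the center at restarts and obtain the same order. Non-convex penalty methods attain $O(\epsilon^{-3})$ [9], and $\tilde O(\epsilon^{-5/2})$ on bounded domains under Slater's condition [10]. We know of no published lower bound for our two classes that depends on $S$.

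Our hard instances use resisting oracles and maxima with staggered offsets [11, 12], and product-form switches in the style of [13]. As in [1], a delay of order $\kappa_A$ is inserted along a chain. The new element is a nested family of cones in which the multiplier itself supplies the offsets. Charging expensive steps to newly discovered directions, as we do in Section 3.2, is in the spirit of [14]. The schedule in Section 3.3 resembles those for batched bandits [15].

**Organization.** Section 2 fixes the model. Section 3 proves the upper bounds and Section 4 the lower bounds.

**Notations.** Norms are Euclidean, $\mathcal P_C$ is the projection onto $C$, $\mathcal K^\circ$ is the polar cone, and $h^\star$ is the conjugate of $h$. We write $A^\dagger=A^{\mathrm T}(AA^{\mathrm T})^{-1}$ and $[t]_+=\max\{t,0\}$.

## 2 Preliminaries

### 2.1 Basic facts and definitions

The smoothing of $h$ with center $\hat\lambda$ and penalty $\eta>0$ is
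$$E_{\eta,\hat\lambda}(z)=\max_\lambda\Big\{\langle\lambda,z\rangle-h^\star(\lambda)-\tfrac1{2\eta}\|\lambda-\hat\lambda\|^2\Big\}.$$
It is convex, $\eta$-smooth and at most $h$. For $\lambda$ in (2), the vector $A^{\mathrm T}\lambda$ is the gradient of $x\mapsto E_{\eta,\hat\lambda}(Ax-b)$, and
$$\lambda\in\partial h\big(Ax-b-(\lambda-\hat\lambda)/\eta\big).\tag{3}$$

A *query* is a triple $(x,\hat\lambda,\eta)$. Its answer consists of $f(x)$, $\nabla f(x)$ and the two vectors in (2). An $S$-stage method knows the dimensions and the class parameters, and chooses its queries and its output as arbitrary functions of earlier answers. Its center is initially $0$ and changes at most $S-1$ times.

As in [1], multiplication by $A$ occurs only inside (2). This is what makes the count of updates meaningful. With separate products by $A$ and $A^{\mathrm T}$, one could solve $A\omega=\hat\lambda$ and disguise an update as a shift of $x$.

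### 2.2 Suboptimality measures and problem classes

**Non-convex case.** The class $\mathcal F_{\rm NC}$ consists of the problems (1) with
$$F(0)-\inf F\le\Delta,\qquad\|\nabla f(0)\|^2\le L_f\Delta .$$
The measure is $\mathrm{SubOpt}_{\sf NC}(x)=L_f\|x-x^+\|$, where
$$x^+=\arg\min_y\{\langle\nabla f(x),y\rangle+L_f\|y-x\|^2+h(Ay-b)\}.$$
This is the measure of [1], with step $1/(2L_f)$ in both the gradient and the proximal part.

**Convex case.** The class $\mathcal F_{\rm C}$ consists of the problems with convex $f$ that have a pair $(x^\star,\lambda^\star)$ satisfying
$$\nabla f(x^\star)+A^{\mathrm T}\lambda^\star=0,\quad\lambda^\star\in\partial h(Ax^\star-b),\quad\|x^\star\|\le D,\quad\|\lambda^\star\|\le L_fD/\mu_A .$$
Following [1], we put $h_\rho(z)=\sup_{\|\lambda\|\le\rho}\{\langle\lambda,z\rangle-h^\star(\lambda)\}$ and
$$\mathrm{SubOpt}_{\sf C}(x)=f(x)+h_\rho(Ax-b)-F(x^\star).$$
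We fix $\rho=2L_fD/\mu_A$.

The bounds on $\nabla f(0)$ and $\lambda^\star$ are additions to the classes of [1]. They quantify the quality of the initial center.

Let $\mathcal N_{\rm NC}(S,\epsilon)$ and $\mathcal N_{\rm C}(S,\epsilon)$ be the least numbers of queries with which an $S$-stage method guarantees suboptimality at most $\epsilon$ on the class, in all dimensions. Rescaling $x$, $F$ and the argument of $h$ preserves $S$-stage methods, $\kappa_A$ and the ratios $T$ of Table 1. We use such normalizations freely.

### 2.3 An accelerated subroutine

Let $\Psi$ be convex and $\Lambda$-smooth. We use two known bounds for $N$ steps from $x^0$.

- Accelerated gradient descent (AGD) over a closed convex set, with minimizer $x_\Psi$ on that set, reaches a gap of at most $2\Lambda\|x^0-x_\Psi\|^2/(N+1)^2$ [16, Theorem 4.4].
- Without constraints, the method OGM-G reaches $\|\nabla\Psi\|^2\le4\Lambda(\Psi(x^0)-\min\Psi)/(N+1)^2$ [17, Theorem 6.1].

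Concatenating the two is an idea from [18].

**Proposition 1.** *If $\Psi$ is also $\mu$-strongly convex, a point with $\|\nabla\Psi\|\le\delta$ can be found from $x^0$ with $O\big(\sqrt{\Lambda/\mu}\,\log(2+\mu\|x^0-x_\Psi\|/\delta)\big)$ gradients.*

*Proof.* Run $N=\lceil\sqrt{6\Lambda/\mu}\rceil$ steps of AGD and then $N$ steps of OGM-G. The resulting gradient norm is at most $3\Lambda\|x^0-x_\Psi\|/N^2\le\frac\mu2\|x^0-x_\Psi\|$, so the distance to $x_\Psi$ is halved. Repeat until the gradient test is met. ∎

## 3 Upper bounds

Throughout this section $L_f=\mu_A=1$. Then $\|A\|\le\kappa_A$, and
$$\|A^\dagger\lambda\|\le\|\lambda\|\le\|A^{\mathrm T}\lambda\|,\qquad\langle A^\dagger\lambda,A^{\mathrm T}\lambda'\rangle=\langle\lambda,\lambda'\rangle.\tag{4}$$

### 3.1 Non-convex case: Intuition

We take proximal gradient steps with $h$ smoothed. Ideally, step $k$ would be centered at the latest multiplier $\lambda_k$, but the actual center $\hat\lambda$ is older.

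A query at $x+\omega/\eta$ with center $\hat\lambda$ returns the same vectors (2) as a query at $x$ with center $\hat\lambda+A\omega$. The ideal shift $A^\dagger(\lambda_k-\hat\lambda)$ is unavailable. By (4), however, we know its inner product with every returned vector $A^{\mathrm T}\lambda$.

Let $P_k$ be the orthogonal projector onto the span of all vectors $A^{\mathrm T}\lambda$ returned before iteration $k$. We can then compute $\omega_k=P_kA^\dagger(\lambda_k-\hat\lambda)$, and so emulate the center
$$\tilde\lambda_k=\hat\lambda+A\omega_k=\lambda_k-A\xi_k,\qquad\xi_k:=(I-P_k)A^\dagger(\lambda_k-\hat\lambda).\tag{5}$$
The error $\xi_k$ may be large, but it is orthogonal to all the directions that $P_k$ records.

Normalize $\epsilon=1$, so that $\Delta=T$, and assume $T\ge1$.

> **Algorithm 1.** Set $\zeta=10^{-3}$, $M=\lfloor256T/S\rfloor+1$, $\eta_j=4^j\sqrt M/\zeta$, $\theta_j=2^{-j}/8$, $\bar\jmath=\lceil\log_4\sqrt T\rceil$, $x_0=0$ and $\lambda_0=0$. For $k=0,1,\dots$:
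>
> 1. Use the center $\hat\lambda=\lambda_{M\lfloor k/M\rfloor}$. Compute $\omega_k$, query $\nabla f(x_k)$, and put $x^{-1}=x_k$.
> 2. For $j=0,\dots,\bar\jmath$, apply Proposition 1 from $x^{j-1}$ to
> $$\langle\nabla f(x_k),x\rangle+\|x-x_k\|^2+E_{\eta_j,\tilde\lambda_k}(Ax-b),$$
> obtaining a point $x^j$ with gradient norm at most $\zeta\theta_j$, and its multiplier $\lambda^j$. If $\|x^j-x^{j-1}\|>\theta_j$, set $j_k=j$ and $(x_{k+1},\lambda_{k+1})=(x^j,\lambda^j)$, and go to iteration $k+1$.
> 3. If no $j$ passes this test, output $x_k$ and stop.

### 3.2 Non-convex case: Analysis

Suppose that iterations $0,\dots,N-1$ have produced new iterates. For these $k$, define
$$r_k=\nabla f(x_k)+2(x_{k+1}-x_k)+A^{\mathrm T}\lambda_{k+1},\tag{6}$$
$$s_k=\|x_{k+1}-x_k\|,\qquad p_k=\|A^{\mathrm T}(\lambda_{k+1}-\lambda_k)\|,\qquad Y_k=4^{j_k}\|x^{j_k}-x^{j_k-1}\|.$$
Let $\mathbf r,\mathbf s,\mathbf p,\mathbf Y$ be the $\ell_2$ norms of these four sequences. Step 2 gives $Y_k>2^{j_k}/8$ and $\|r_k\|\le\zeta Y_k$.

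**Lemma 1.** *We have $\|\xi_k\|\le\sqrt M\,\mathbf p$ for $k\le N$, and*
$$\sum_{k=0}^{N-i}\|P_{k+i}\xi_k\|^2\le iM\mathbf p^2\qquad(i=1,2).$$

*Proof.* Put $a_l=A^\dagger(\lambda_{l+1}-\lambda_l)$, so that $\|a_l\|\le p_l$. The vector $\xi_k$ is $I-P_k$ applied to a sum of fewer than $M$ of the $a_l$. Cauchy–Schwarz gives the first bound. Since the projectors are nested, it also gives
$$\|P_{k+i}\xi_k\|^2\le M\sum_{l<N}\|(P_{k+i}-P_k)a_l\|^2 .$$
The projectors $P_{k+1}-P_k$ are mutually orthogonal, so $\sum_k\|(P_{k+i}-P_k)a_l\|^2\le i\|a_l\|^2$. ∎

**Lemma 2.** *We have $\mathbf s\le\sqrt T$, $\mathbf p\le7\sqrt T$, $\mathbf Y\le2\sqrt T$ and $\mathbf r\le2\zeta\sqrt T$.*

*Proof.* We may assume $N\ge1$.

*Step 1: the multipliers.* Subtracting consecutive instances of (6) gives $p_k\le2s_k+3s_{k-1}+\|r_k\|+\|r_{k-1}\|$ for $k\ge1$. Also $p_0\le\sqrt T+2s_0+\|r_0\|$. Hence
$$\mathbf p\le\sqrt T+5\mathbf s+2\mathbf r.\tag{7}$$

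*Step 2: the increases of the penalty.* If $j_k=0$, then $Y_k=s_k$. Otherwise put $j=j_k$, $x'=x^j-x^{j-1}$ and $\lambda'=\lambda^j-\lambda^{j-1}$. The two gradient tests give $\|2x'+A^{\mathrm T}\lambda'\|\le3\zeta\theta_j\le\|x'\|$. Therefore
$$\|A^{\mathrm T}\lambda'\|\le3\|x'\|,\qquad\|x'\|^2\le-\langle\lambda',Ax'\rangle .$$
By (3), monotonicity of $\partial h$ and $\eta_j=4\eta_{j-1}$,
$$-\langle\lambda',Ax'\rangle\le\eta_j^{-1}\big\langle\lambda',\,3(\lambda^j-\tilde\lambda_k)-4\lambda'\big\rangle\le3\eta_j^{-1}\langle\lambda',\lambda_{k+1}-\lambda_k+A\xi_k\rangle .$$
The vector $A^{\mathrm T}\lambda'$ lies in the range of $P_{k+1}$. It follows that $Y_k\le9(p_k+\|P_{k+1}\xi_k\|)/\eta_0$. Lemma 1 now gives
$$\mathbf Y\le\mathbf s+18\zeta\mathbf p.\tag{8}$$
Let $Z=\max\{\mathbf s,\sqrt T\}$. From (7), (8) and $\mathbf r\le\zeta\mathbf Y$ we obtain
$$\mathbf p\le7Z,\qquad\mathbf Y\le2Z,\qquad\mathbf r\le2\zeta Z.\tag{9}$$

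*Step 3: descent.* Let $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle-h^\star(\lambda)$. Then $\mathcal L(x_0,\lambda_1)\le F(0)$. Smoothness and (6) give
$$\mathcal L(x_{k+1},\lambda_{k+1})-\mathcal L(x_k,\lambda_{k+1})\le-\tfrac32s_k^2+\|r_k\|s_k .$$
For $k\ge1$, put $d_k=\big(A^\dagger(\lambda_k-\lambda_{k-1})+\xi_{k-1}\big)/\eta_{j_{k-1}}$. By (3) and (5), $A(x_k-d_k)-b\in\partial h^\star(\lambda_k)$. Thus, for $1\le k<N$,
$$\mathcal L(x_k,\lambda_{k+1})-\mathcal L(x_k,\lambda_k)\le\langle A^{\mathrm T}(\lambda_{k+1}-\lambda_k),d_k\rangle\le\frac{p_k\,(p_{k-1}+\|P_{k+1}\xi_{k-1}\|)}{\eta_0}.$$
By Lemma 1, these terms sum to at most $3\zeta\mathbf p^2$.

At the last iterate, the same subgradient relation and smoothness give
$$\mathcal L(x_N,\lambda_N)\ge F(x_N-d_N)+\langle\nabla f(x_N)+A^{\mathrm T}\lambda_N,d_N\rangle-\tfrac12\|d_N\|^2 .$$
Here $\|d_N\|\le2\zeta\mathbf p$, and (6) implies
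$$\|\nabla f(x_N)+A^{\mathrm T}\lambda_N\|\le3\mathbf s+\mathbf r.\tag{10}$$
Summing the inequalities and using (9),
$$\tfrac32\mathbf s^2\le T+\mathbf r\mathbf s+3\zeta\mathbf p^2+2\zeta\mathbf p(3\mathbf s+\mathbf r)+2\zeta^2\mathbf p^2\le T+\tfrac15Z^2\le\tfrac65Z^2 .$$
Hence $\mathbf s<Z$, so $Z=\sqrt T$. The lemma follows from (9). ∎

**Theorem 1.** *For $S\ge1$ and $T=L_f\Delta/\epsilon^2\ge1$,*
$$\mathcal N_{\rm NC}(S,\epsilon)=O\big(\kappa_AT(1+T/S)^{1/4}\big).$$

*Proof.* Since $Y_k>1/8$, Lemma 2 shows that Algorithm 1 stops in an iteration $N\le256T<SM$. It therefore has at most $S$ stages.

In that iteration $\|x^{\bar\jmath}-x_N\|\le\sum_j\theta_j\le1/4$. Let $r$ be the gradient of the last subproblem at $x^{\bar\jmath}$. By (10), or by the initial condition if $N=0$,
$$\|A^{\mathrm T}(\lambda^{\bar\jmath}-\lambda_N)\|\le\|r\|+\tfrac12+4\sqrt T\le5\sqrt T .$$
So $d=\big(A^\dagger(\lambda^{\bar\jmath}-\lambda_N)+\xi_N\big)/\eta_{\bar\jmath}$ has norm at most $12\zeta$. By (3), the vector $r-2d$ is a subgradient at $x^{\bar\jmath}-d$ of the $2$-strongly convex function minimized by $x_N^+$. Consequently
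$$\|x_N-x_N^+\|\le\tfrac14+2\|d\|+\tfrac12\|r\|<1 .$$

It remains to count queries. The minimizer of subproblem $j$ is within $\|x^j-x^{j-1}\|+\zeta\theta_j$ of its starting point. By Proposition 1, this subproblem costs
$$O\big(\kappa_A\sqrt{\eta_0}\,(2^j+4^j\|x^j-x^{j-1}\|)\big).$$
Thus iteration $k<N$ costs $O(\kappa_A\sqrt{\eta_0}\,Y_k)$, and iteration $N$ costs $O(\kappa_A\sqrt{\eta_0}\,T^{1/4})$. Finally, $\sum_kY_k\le8\mathbf Y^2\le32T$ and $\sqrt{\eta_0}=O(M^{1/4})$. ∎

### 3.3 Convex case

Normalize $D=1$, so that $\|x^\star\|,\|\lambda^\star\|\le1$ and $\rho=2$. The first lemma describes one stage.

**Lemma 3.** *Let $0<\delta\le1$ and $\|\hat\lambda-\lambda^\star\|\le\eta\delta$, and put*
$$\Psi(x)=f(x)+\tfrac{\delta^2}2\|x\|^2+E_{\eta,\hat\lambda}(Ax-b).$$
*If $\|\nabla\Psi(x)\|\le\delta^2$ and $\lambda$ is given by (2), then $\|x-x^\star\|\le4$ and $\|\lambda-\lambda^\star\|\le7\delta$. For $\eta\ge1$, such a point can be found with $O(\kappa_A\sqrt\eta/\delta)$ queries.*

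*Proof.* Put $g=\nabla f(x)-\nabla f(x^\star)$, $e=\lambda-\lambda^\star$, $a=\|g\|/\delta$ and $t=\|x-x^\star\|$. The vector
$$g+A^{\mathrm T}e+\delta^2(x-x^\star)=\nabla\Psi(x)-\delta^2x^\star$$
has norm at most $2\delta^2$. Hence $\|e\|\le\delta(a+t+2)$.

Take its inner product with $x-x^\star$. Cocoercivity gives $\langle g,x-x^\star\rangle\ge\|g\|^2$. By (3) and monotonicity,
$$\langle e,A(x-x^\star)\rangle\ge\langle e,\lambda-\hat\lambda\rangle/\eta\ge-\delta\|e\| .$$
We obtain $a^2+t^2\le a+3t+2$, that is, $(a-\frac12)^2+(t-\frac32)^2\le\frac92$. Thus $t\le4$ and $a+t\le5$, which proves both bounds.

In particular, the minimizer of $\Psi$ has norm at most $5$. Proposition 1, started at $0$, gives the cost. ∎

> **Algorithm 2.** Given $M>1$, set $\delta_\ell=\min\{1,\,2^{S-\ell}M^{3^{-\ell}-1}\}$ for $0\le\ell\le S$, and $\lambda_0=0$.
>
> 1. For $\ell=1,\dots,S$: if $\delta_\ell=1$, put $\lambda_\ell=0$. Otherwise compute $(x_\ell,\lambda_\ell)$ by Lemma 3, with $\delta=\delta_\ell$, center $\lambda_{\ell-1}$ and $\eta=\eta_\ell:=7\delta_{\ell-1}/\delta_\ell$.
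> 2. Put $\delta=\delta_S$. From $x_S$, run $\lceil\kappa_A/\delta\rceil$ steps of AGD on $\Phi(x)=f(x)+E_{\delta^{-2},\lambda_{S-1}}(Ax-b)$ over the ball $\|x-x_S\|\le2\delta$. Output the last point $\hat x$.

**Theorem 2.** *For $S\ge1$ and $T=L_fD^2/\epsilon\ge1$,*
$$\mathcal N_{\rm C}(S,\epsilon)=O\Big(\kappa_AT^{\frac12+\frac1{2(3^S-1)}}\Big).$$

*Proof.* Algorithm 2 uses only the centers $\lambda_0,\dots,\lambda_{S-1}$. The $\delta_\ell$ are nonincreasing, so $\eta_\ell\ge7$. Induction with Lemma 3 gives $\|\lambda_\ell-\lambda^\star\|\le7\delta_\ell$.

When $\delta_\ell<1$, we have $\delta_{\ell-1}/\delta_\ell^3\le2\cdot4^{\ell-S}M^2$. Stage $\ell$ therefore costs $O(2^{\ell-S}\kappa_AM)$. Since $1/\delta\le M$, the total cost including step 2 is $O(\kappa_AM)$.

For the analysis only, let $y=x_S-A^\dagger(\lambda_S-\lambda_{S-1})/\eta_S$. Then $\|y-x_S\|\le2\delta$, and $\lambda_S\in\partial h(Ay-b)$ by (3). Convexity and smoothness give
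$$F(y)-F(x^\star)\le\langle\nabla f(x_S)+A^{\mathrm T}\lambda_S,\,y-x^\star\rangle+\tfrac12\|y-x_S\|^2\le6\delta^2\cdot6+2\delta^2=38\delta^2 .$$
The function $\Phi\le F$ is $(2\kappa_A^2/\delta^2)$-smooth, and the ball contains $y$. Hence $\Phi(\hat x)\le F(y)+16\delta^2$.

Since $\|\lambda_{S-1}\|\le8$, restricting the maximum defining $E$ to $\|\lambda\|\le2$ gives $E_{\delta^{-2},\lambda_{S-1}}\ge h_\rho-50\delta^2$. Altogether,
$$\mathrm{SubOpt}_{\sf C}(\hat x)\le104\,\delta^2=104\,M^{-2(1-3^{-S})}.$$
Choose $M=(104T)^{1/(2(1-3^{-S}))}$. This exponent equals $\frac12+\frac1{2(3^S-1)}$. ∎

## 4 Lower bounds

Let $\kappa=\kappa_A/2\ge1$. In all our instances $b=0$ and $h$ is the indicator of a polyhedral cone $\mathcal K$. The proximal map in (2) is then $\mathcal P_{\mathcal K^\circ}$.

### 4.1 The construction of hard instance

We join *links* into *lines*, and lines into *levels*. A query will reveal one more piece of a level. A multiplier update will reveal at most the rest of the current level.

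**Lines.** Fix integers $n\ge\kappa$ and $K\ge1$, and put $\nu=n/\kappa$. A line has unit coordinate vectors $e_{j,i}$ for $1\le j\le n$ and $0\le i\le K+1$. The coordinates with first index $j$ form link $j$.

Set $a_0=a_n=1$, $a_j=n^{-1/2}$ for $0<j<n$, and $\gamma=\sqrt{K/n}$. Define
$$z_{j,i}=a_{j-1}e_{j,0}+\gamma e_{j,i}\quad(1\le i\le K),\qquad z_{j,K+1}=a_{j-1}e_{j,0}+a_je_{j,K+1}.$$
Let $C$ be the product over $j$ of the simplices $\operatorname{conv}\{0,z_{j,1},\dots,z_{j,K+1}\}$.

Order the coordinates lexicographically and group them into *cells* of three kinds:

- the two *ports*, namely the entry $(1,0)$ and the exit $(n,K+1)$;
- the single coordinates $(j,i)$ with $1\le i\le K$;
- the pairs $\{(j,K+1),(j+1,0)\}$ with $j<n$.

There are $nK+n+1$ cells. Those that are not ports are called *interior*.

Let $B$ be the following symmetric matrix, block diagonal over cells. It equals $1$ on ports and $\kappa$ on the other single coordinates. On a pair, it has eigenvalue $1$ along $(1,1)$ and $\kappa$ along $(1,-1)$. Put
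$$G(x)=\max_{q\in C}\langle q,Bx\rangle\ge0 .$$

Finally, define the *tilt* $w$ by $w_{j,0}=0$, $w_{j,i}=(i-1)\gamma$ for $1\le i\le K$, and $w_{j,K+1}=K\gamma^2/a_j$. Then
$$\langle w,z_{j,i}\rangle=(i-1)\gamma^2\quad(1\le i\le K+1),\qquad\|w\|^2\le n\big(\tfrac13\gamma^2K^3+nK^2\gamma^4\big)=\tfrac43K^4.\tag{11}$$

**Lemma 4.** *We have $\mathcal P_C(-w)=0$. If $y$ is supported on the first $k$ cells, then $\mathcal P_C(y-w)$ is supported on the first $k+1$ cells.*

*Proof.* The projection $q=\mathcal P_C(y-w)$ splits over links. On a link where $y$ vanishes, so does $q$, because $\langle w,z_{j,i}\rangle\ge0$.

Now let $1\le i\le K$, and suppose that $y_{j,i'}=0$ for all $i'\ge i$. Write the part of $q$ in link $j$ as $\sum_l\theta_lz_{j,l}$. If $\theta_{i'}>0$ for some $i'>i$, then $z_{j,i}-z_{j,i'}$ is a feasible direction. By (11),
$$\langle q-y+w,\,z_{j,i}-z_{j,i'}\rangle<\gamma^2\theta_i-(i'-i)\gamma^2\le0 .$$
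This contradicts optimality, so $q_{j,i'}=0$ for all $i'>i$.

If instead cell $k$ is $(j,K)$, the only remaining coordinate of link $j$ lies in cell $k+1$. ∎

The next lemma gives a line an equilibrium in which both ports have size of order one, whatever its length. We use the symmetric rank-one formula in the following form.

**Fact.** *If $x\ne0$, $\mu>0$, $\langle g,x\rangle\ge2\mu\|x\|^2$ and $\|g\|^2\le4\langle g,x\rangle$, then $Hx=g$ for some symmetric $H$ with $\mu I\preceq H\preceq8I$.*

Indeed, take $r=g-\mu x$ and $H=\mu I+rr^{\mathrm T}/\langle r,x\rangle$. Then $\langle r,x\rangle\ge\langle g,x\rangle/2$, and the largest eigenvalue is $\langle r,g\rangle/\langle r,x\rangle\le2\|g\|^2/\langle g,x\rangle$.

**Lemma 5.** *Let $t_j=2-j/n$. There are vectors $\bar x$ and $\bar q\in2C$ such that, with $\bar g=-B\bar q$:*

1. *$\langle q,B\bar x\rangle=0$ for all $q\in C$. Moreover, $\|\bar x\|^2\le18\nu^2$ and $\|\bar g\|^2\le14$.*
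2. *$(\bar x,\bar g)$ equals $(t_1,-2)$ at the entry and $(-1,-1)$ at the exit.*
3. *On each interior cell, $\bar g=H\bar x$ for a symmetric block $H$ with eigenvalues in $[1/(18\nu^2),8]$.*

*Proof.* Define $\bar x=B^{-1}\bar y$ and $\bar q$ by
$$\bar y_{j,0}=\frac{t_j}{a_{j-1}},\qquad\bar y_{j,i}=-\frac{t_j}\gamma\quad(1\le i\le K),\qquad\bar y_{j,K+1}=-\frac{t_j}{a_j},$$
$$\bar q=\sum_{j=1}^n\Big(t_jz_{j,K+1}+\frac1{nK}\sum_{i=1}^Kz_{j,i}\Big).$$
Every $z_{j,i}$ is orthogonal to $\bar y$. The weights in link $j$ sum to $t_{j-1}\le2$, so $\bar q\in2C$ and part 2 holds.

On a single interior coordinate, $\bar x=-t_j/(\kappa\gamma)$ and $\bar g=-\kappa\gamma/(nK)$. The ratio $\bar g/\bar x$ is $1/(t_j\nu^2)$, which lies in the required range. These coordinates contribute at most $4\nu^2$ to $\|\bar x\|^2$ and at most $1$ to $\|\bar g\|^2$.

On pair $j$, we have $\bar g=-t_jn^{-1/2}(1,1)$ and $\bar y=\sqrt n\,(-t_j,t_{j+1})$. Therefore, on this pair,
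$$\langle\bar g,\bar x\rangle=\frac{t_j}n,\qquad\|\bar g\|^2=\frac{2t_j^2}n,\qquad\|\bar x\|^2=\frac1{2n}+\frac{n(t_j+t_{j+1})^2}{2\kappa^2}\le\frac{9\nu^2}n .$$
The Fact with $\mu=1/(18\nu^2)$ gives part 3. Summing over cells gives the norm bounds. ∎

**Levels.** A level has variables $(u,v,x_1,\dots,x_m)$, where $u,v$ are scalars and the $x_i$ are lines with common parameters $(n,K)$. Its cells are those of the lines in order, with $u$ and $v$ added to the first cell. Put $c=1/(2K^2\sqrt m)$ and define
$$A(u,v,x_1,\dots,x_m)=\Big(u-c\sum_i\langle w,Bx_i\rangle,\ v,\ Bx_1,\dots,Bx_m\Big),$$
$$\mathcal K^\circ=\big\{\tau\big(1,0,c(w+q_1),\dots,c(w+q_m)\big):\ \tau\ge0,\ q_i\in C\big\}.$$

The matrix $A$ is a shear multiplied by $\operatorname{diag}(1,1,B,\dots,B)$. By (11), the shear vector has squared norm at most $1/3$, so the shear has singular values in $[2^{-1/2},2^{1/2}]$. We may thus take $\mu_A=2^{-1/2}$ and $L_A=2^{1/2}\kappa$, whose ratio is $\kappa_A$.

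The tilt cancels under $A^{\mathrm T}$. For $\lambda\in\mathcal K^\circ$ written as above,
$$A^{\mathrm T}\lambda=\tau\,(1,0,cBq_1,\dots,cBq_m).\tag{12}$$
In particular, the constraint $Ax\in\mathcal K$ reads
$$u+c\sum_{i=1}^mG(x_i)\le0.\tag{13}$$

A *chain instance* consists of $J$ levels in order, with block diagonal $A$ and the product cone. Its objective must have the following property: if $x$ is supported on the first $k\ge0$ cells, then $\nabla f(x)$ is supported on the first $k+1$. The *untilted* version has $K=1$ and $w$ replaced by $0$. Lemma 5, (12) and (13) do not involve $w$, so they hold for it too.

Let $U,V$ be matrices of the same size with orthonormal columns, and let $U_\perp,V_\perp$ complete them to orthogonal matrices. The *rotated copy* of an instance has
$$\text{objective }f(U^{\mathrm T}x),\qquad\text{matrix }VAU^{\mathrm T}+V_\perp U_\perp^{\mathrm T},\qquad\text{cone }\{z:V^{\mathrm T}z\in\mathcal K\}.$$
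It belongs to the same problem class, and the suboptimality of $x$ equals that of $U^{\mathrm T}x$ in the original. Its answers are those of the original at $(U^{\mathrm T}x,V^{\mathrm T}\hat\lambda,\eta)$, with primal vectors multiplied by $U$ and $\lambda$ by $V$.

**Proposition 2.** *Consider an $S$-stage method with at most $N$ queries and a chain instance. Assume one of the following.*

1. *The instance is tilted, $J\ge S$, and any $J-S+1$ levels together have more than $N$ cells.*
2. *The instance is untilted and has more than $2N$ cells.*

*Then on some rotated copy, the output $\hat x$ is such that $U^{\mathrm T}\hat x$ vanishes on the last cell.*

*Proof.* Case 1. First consider a level on which the center vanishes. If the projection of $\eta Ax$ onto $\mathcal K^\circ$ has $\tau>0$, then minimizing over $q_i$ with $\tau$ fixed gives
$$q_i=\mathcal P_C\big(\tfrac\eta{c\tau}Bx_i-w\big).$$
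By Lemma 4 and (12), if $x$ is supported on the first $k$ cells of the level, then $A^{\mathrm T}\lambda$ is supported on the first $k+1$. This holds for every $\eta$. If $x$ vanishes on the level, so does $\lambda$.

We now build $U$ and $V$ while the method runs, by *opening* cells in order. Opening a cell fixes its columns of $U$, orthogonal to all points queried so far, including the current one. Opening the first cell of a level also fixes all of that level's columns of $V$, orthogonal to all centers used so far. This is possible with $N+1$ extra dimensions. When a query arrives, we do two things.

- If the center has changed and some level is partly open, we open the rest of it and call that level *conceded*.
- We then open one more cell, if any remains.

For every later completion of $U$, the vector $U^{\mathrm T}x$ is supported on the cells that were open before the query. Similarly, $V^{\mathrm T}\hat\lambda$ is supported on the levels that had an open cell when this center was introduced, and those levels are now fully open. The first paragraph applies to all other levels. Together with the property of $\nabla f$, it shows that the answer involves only columns already fixed. The answers are therefore consistent with every completion.

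At most $S-1$ levels are conceded, and each open cell of another level used its own query. By assumption, the last cell remains closed. Choose the remaining columns by the same rules, with those of $U$ also orthogonal to $\hat x$.

Case 2. Now $A$ is block diagonal over cells. The projection vanishes on every level and every link where its argument vanishes. If $x$ and $\hat\lambda$ are supported on the first $k$ cells, then $\lambda$ and $A^{\mathrm T}\lambda$ are therefore supported on the first $k+2$. Repeat the argument, opening two cells per query and fixing the columns of both $U$ and $V$ cell by cell. ∎

### 4.2 Non-convex case

Take $J$ identical levels with $n=\lceil\kappa\rceil$ and $m=K^4$. Then $\nu\le2$ and $c=1/(2m)$. The scalar $v$ will raise the multiplier of its level to order $m$, at a cost of only $O(m)$ in the objective.

Assemble the blocks of Lemma 5, together with $1$ on each port, into a matrix $H$ on a line. Then $I/72\preceq H\preceq8I$. Write
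$$e_{\rm in}=e_{1,0},\qquad e_{\rm out}=-e_{n,K+1},\qquad\alpha=\langle x,e_{\rm in}\rangle,\qquad\beta=\langle x,e_{\rm out}\rangle .$$
With $p=t_1+2\in[3,4)$, Lemma 5 gives $H\bar x+B\bar q=p\,e_{\rm in}$.

**Lemma 6.** *Suppose that*
$$Hx+tg=p_{\rm in}e_{\rm in}+p_{\rm out}e_{\rm out}+r,$$
*where $g\in\partial G(x)$, $t\ge0$, $0\le p_{\rm in}\le p$ and $p_{\rm out}\ge0$. Then:*

1. *$tG(x)\le4t+18\|r\|^2$.*
2. *$\|x\|^2/72\le(4+\|r\|)\|x\|+p_{\rm out}\beta$.*
3. *If $t\ge2$ and $p_{\rm in}=p$, then $\beta\ge1-72\|r\|$.*

*Proof.* Part 1. The vector $y=p_{\rm in}e_{\rm in}+p_{\rm out}e_{\rm out}$ satisfies $Hy=y$ and $G(y)=p_{\rm in}\le4$. By convexity,
$$t(G(x)-G(y))\le\langle r-H(x-y),x-y\rangle\le18\|r\|^2 .$$

Part 2. Take the inner product with $x$ and use $\langle g,x\rangle=G(x)\ge0$.

Part 3. For $t\ge2$, Lemma 5 gives $B\bar q\in t\,\partial G(\bar x)$. Monotonicity yields
$$\|x-\bar x\|^2/72\le p_{\rm out}(\beta-1)+\|r\|\,\|x-\bar x\| .$$
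If $\beta\le1$, it follows that $1-\beta\le\|x-\bar x\|\le72\|r\|$. ∎

Let $R=2000$. Define three scalar functions with continuous piecewise linear derivatives.

- $\psi(0)=0$. The derivative $\psi'$ vanishes outside $[0,\frac12]$, equals $4$ at $\frac14$, and is linear in between. Thus $\psi=1$ on $[\frac12,\infty)$.
- $\varphi(-R-1)=0$. The derivative $\varphi'$ equals $1$ on $[-R,R]$, vanishes outside $[-R-1,R+1]$, and is linear in between. Thus $0\le\varphi\le2R+1$.
- $\chi(v)=v^2$ for $v\le0$. The derivative $\chi'$ equals $-3$ on $[1,4m+1]$, vanishes on $[4m+2,\infty)$, and is linear on the two remaining intervals.

Let $\alpha_{\ell,i},\beta_{\ell,i}$ be the port values of line $i$ in level $\ell$. With the conventions $\beta_{0,m}=1$ and $\beta_{\ell,0}=v_\ell-4m$, define
$$\begin{aligned}f(x)=\sum_{\ell=1}^J\Big[&\tfrac12u_\ell^2-u_\ell v_\ell+\chi(v_\ell)-p\,\psi(\beta_{\ell-1,m})\varphi(v_\ell)\\&+\sum_{i=1}^m\Big(\tfrac12x_{\ell,i}^{\mathrm T}Hx_{\ell,i}-p\,\psi(\beta_{\ell,i-1})\varphi(\alpha_{\ell,i})\Big)\Big].\end{aligned}$$

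**Lemma 7.** *This is a chain instance. It lies in $\mathcal F_{\rm NC}$ with $L_f=C_1$ and $\Delta=C_2Jm$, for absolute constants $C_1,C_2\ge4$. If $x$ vanishes on the last cell, then $\mathrm{SubOpt}_{\sf NC}(x)>1/432$.*

*Proof.* The only terms that couple different cells are products $\psi(\beta)\varphi(\cdot)$, where $\beta$ is an exit and the argument of $\varphi$ lies in the next cell. The chain property follows because $\psi$ and $\psi'$ vanish on $(-\infty,0]$ and $\chi'(0)=0$.

Each coordinate occurs in a bounded number of terms, each with an absolute smoothness constant. This gives $C_1$.

The origin is feasible, $f(0)\le0$, and $\|\nabla f(0)\|\le4$. On the feasible set $u_\ell\le0$. For $u\le0$, the expression $\frac12u^2-uv+\chi(v)$ is at least $-3(4m+2)$ if $v\ge0$, and nonnegative if $v<0$. Each product term is bounded by $4(2R+1)$. This gives $C_2$.

Put $\delta=1/144$ and suppose that $\mathrm{SubOpt}_{\sf NC}(x)\le\delta/3$. Then $\|x-x^+\|<1/2$, and $x^+$ is feasible. By its optimality condition, $\nabla f(x^+)$ plus some normal vector of (13) equals a vector $r$ with $\|r\|\le3L_f\|x-x^+\|\le\delta$. On each level, the normal vector is
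$$\tau(1,0,cg_1,\dots,cg_m),\qquad g_i\in\partial G(x_i),\quad\tau\ge0,$$
with $\tau=0$ unless (13) is active. All coordinates below are those of $x^+$. It suffices to show that $\beta_{J,m}\ge1/2$.

*The lines are bounded.* Each line satisfies the hypothesis of Lemma 6, with $t=c\tau$ and $p_{\rm in}=p\,\psi(\beta_{\ell,i-1})\varphi'(\alpha_{\ell,i})$. Its $p_{\rm out}$ is at most $16(2R+1)$, and vanishes unless $0<\beta_{\ell,i}<1/2$. Part 2 gives
$$\|x_{\ell,i}\|^2\le360\|x_{\ell,i}\|+576(2R+1).$$
Hence $\|x_{\ell,i}\|\le R$, and $\varphi'(\alpha_{\ell,i})=1$.

*The multiplier is large.* Assume inductively that $\beta_{\ell-1,m}\ge1/2$, and drop the index $\ell$. The $u$ and $v$ components of $r$ satisfy
$$r_u=u-v+\tau,\qquad r_v\le-u+\chi'(v)-3\varphi'(v).$$
If $\tau\le2$, the first relation gives $-u\le2+\delta+[-v]_+$. If $\tau>2$, the constraint is active, and part 1 gives
$$-u=c\sum_iG(x_i)\le2+18\delta^2/\tau\le2+\delta .$$
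For every $v\le4m+1$ we have $[-v]_++\chi'(v)-3\varphi'(v)\le-3$, as one checks on $(-\infty,-R]$, $[-R,1]$ and $[1,4m+1]$. Such a $v$ would force $r_v\le-1+\delta$, which is impossible. Thus $v>4m+1$. Since $u\le0$, we get $\tau\ge v-\delta\ge4m$.

*The level is crossed.* We now have $t\ge2$ and $\psi(\beta_{\ell,0})=1$. Applying part 3 successively to $i=1,\dots,m$ gives $\beta_{\ell,i}\ge1-72\delta=1/2$. This completes the induction. ∎

**Theorem 3.** *There is an absolute constant $T_0$ such that, for $\kappa_A\ge2$, $S\ge1$ and $T=L_f\Delta/\epsilon^2\ge T_0$,*
$$\mathcal N_{\rm NC}(S,\epsilon)=\Omega\big(\kappa_AT(1+T/S)^{1/4}\big).$$

*Proof.* Normalize $L_f=C_1$ and $\epsilon=1/432$, and put $T_0=432^2C_1C_2$. The instance of Lemma 7 is in the class whenever $T_0JK^4\le T$.

If $T\ge2T_0S$, take $J=2S$ and $K=\lfloor(T/(2T_0S))^{1/4}\rfloor$. Each level has more than $mnK\ge\kappa K^5$ cells. By Proposition 2(1) and Lemma 7, a successful method needs more than $S\kappa K^5=\Omega(\kappa_AT^{5/4}S^{-1/4})$ queries.

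If $T<2T_0S$, take the untilted instance with $J=\lfloor T/T_0\rfloor$. It has more than $2J\kappa$ cells. Proposition 2(2) gives the bound $\Omega(\kappa_AT)$, and here $1+T/S=O(1)$. ∎

### 4.3 Convex case

Take $J$ levels of one line each, with parameters $(n_\ell,K_\ell)$. Then $c_\ell=1/(2K_\ell^2)$ and $\nu_\ell=n_\ell/\kappa$. Fix $0<\sigma_0\le1$ and put
$$\sigma_\ell=\sigma_{\ell-1}/(4K_\ell^2).$$
The exit of each level will supply the multiplier of the next.

**Lemma 8.** *There is a convex, $8$-smooth quadratic $f$ that gives a chain instance with a solution pair satisfying*
$$\|x^\star\|^2\le18\sum_{\ell=1}^J\sigma_\ell^2\nu_\ell^2,\qquad\|\lambda^\star\|\le2 .$$
*If $\rho\ge2$ and $x$ vanishes on the last cell, then $\mathrm{SubOpt}_{\sf C}(x)\ge\sigma_J^2/2$.*

*Proof.* On level $\ell$, use the vectors of Lemma 5 for its line, and set
$$x^\star=(0,0,\sigma_\ell\bar x),\qquad\lambda^\star=\sigma_{\ell-1}\big(1,0,c_\ell(w+\bar q/2)\big)\in\mathcal K^\circ .$$
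By (12), $g^\star:=-A^{\mathrm T}\lambda^\star$ equals $(-\sigma_{\ell-1},0,\sigma_\ell\bar g)$ there. Lemma 5(1) shows that $x^\star$ is feasible, that $\langle\lambda^\star,Ax^\star\rangle=0$, and that the bound on $\|x^\star\|$ holds. Since $\sigma_\ell\le4^{-\ell}$,
$$\|g^\star\|^2\le\sum_\ell(\sigma_{\ell-1}^2+14\sigma_\ell^2)\le2,\qquad\text{so}\qquad\|\lambda^\star\|\le\|g^\star\|/\mu_A\le2 .$$

We arrange $\nabla f(x^\star)=g^\star$ by a sum of convex quadratics in disjoint blocks $y$ of coordinates. The variables $v_\ell$ do not appear.

- On the block formed by $u_1$ and the first entry, use $\frac12\|y-x^\star+g^\star\|^2$, with $x^\star$ and $g^\star$ restricted to the block.
- On each interior cell, use $\frac12y^{\mathrm T}Hy$ from Lemma 5.
- For $\ell<J$, consider the block formed by the exit of level $\ell$, the variable $u_{\ell+1}$, and the entry of level $\ell+1$. There $x^\star=(-\sigma_\ell,0,t\sigma_{\ell+1})$ with $1\le t<2$, and $g^\star=-(\sigma_\ell,\sigma_\ell,2\sigma_{\ell+1})$. As $\sigma_{\ell+1}\le\sigma_\ell/4$, on this block
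$$\langle g^\star,x^\star\rangle\ge\tfrac34\sigma_\ell^2,\qquad\|g^\star\|^2\le\tfrac94\sigma_\ell^2,\qquad\|x^\star\|^2\le\tfrac54\sigma_\ell^2 .$$
Use the quadratic form given by the Fact with $\mu=1/4$.
- On the last exit, where $x^\star=g^\star=-\sigma_J$, use $\frac12y^2$.

Only the first cell carries a linear term, and only consecutive cells are coupled. This is therefore a chain instance, with solution pair $(x^\star,\lambda^\star)$.

Finally, $h_\rho(Ax)\ge\langle\lambda^\star,Ax\rangle=-\langle g^\star,x-x^\star\rangle$. Thus
$$\mathrm{SubOpt}_{\sf C}(x)\ge f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle .$$
The right side is a sum of nonnegative terms over the blocks. If $x$ vanishes on the last cell, that cell contributes $\sigma_J^2/2$. ∎

**Theorem 4.** *Let $\kappa_A\ge2$, $S\ge1$ and $M\ge1$. For every $S$-stage method with fewer than $\kappa_AM/2$ queries, there is an instance of $\mathcal F_{\rm C}$, with quadratic $f$ and a polyhedral conic constraint, on which*
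$$\mathrm{SubOpt}_{\sf C}(\hat x)\ge2^{-22}L_fD^2\,M^{-2(1-3^{-S})}.$$

*Proof.* Normalize $L_f=8$ and $D=4$, and write $M_\ell=M^{3^{-\ell}}$. The method makes fewer than $\kappa M$ queries, and we must show a gap of at least $2^{-15}(M_S/M)^2$.

*Case $M_S\ge8$.* Take $J=S$ and $\sigma_0=1$. Define successively
$$X_\ell=2^{S-\ell}M\sigma_{\ell-1},\qquad K_\ell=\lceil X_\ell^{1/3}\rceil,\qquad n_\ell=\big\lceil\kappa\max\{1,M/K_\ell\}\big\rceil .$$
Each level has more than $n_\ell K_\ell\ge\kappa M$ cells, so Proposition 2(1) applies.

We have $\nu_\ell\le2\max\{1,M/K_\ell\}$ and
$$\frac{M\sigma_\ell}{K_\ell}=\frac{M\sigma_{\ell-1}}{4K_\ell^3}\le\frac{2^{\ell-S}}4 .$$
Hence $\sum_\ell\sigma_\ell^2\nu_\ell^2\le4(\frac1{15}+\frac1{12})=\frac35$. By Lemma 8, $\|x^\star\|\le4$ and the instance lies in $\mathcal F_{\rm C}$.

We claim that
$$2^{S-\ell}M\sigma_\ell\ge2^{-7}M_\ell\qquad(0\le\ell\le S).$$
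This is clear for $\ell=0$. If it holds for $\ell-1$, then $X_\ell\ge2^{-8}M_\ell^3\ge1$, so $K_\ell\le2X_\ell^{1/3}$. Therefore
$$2^{S-\ell}M\sigma_\ell=\frac{X_\ell}{4K_\ell^2}\ge\frac{X_\ell^{1/3}}{16}\ge2^{-7}M_\ell .$$
In particular $\sigma_S\ge2^{-7}M_S/M$, and Lemma 8 gives the required gap.

*Case $M_S<8$.* Take one untilted level with $n=\lceil\kappa M\rceil$ and $\sigma_0=1/M$. Then $\sigma_1\nu_1\le1/2$, so the instance lies in $\mathcal F_{\rm C}$. Proposition 2(2) and Lemma 8 give a gap of at least $1/(32M^2)\ge2^{-11}(M_S/M)^2$. ∎

**Corollary 1.** *Let $\kappa_A\ge2$ and $S\ge1$, and let the ratio $T$ of Table 1 exceed a suitable absolute constant. Then, with absolute constants,*
$$\mathcal N_{\rm NC}(S,\epsilon)=\Theta\big(\kappa_AT(1+T/S)^{1/4}\big),\qquad\mathcal N_{\rm C}(S,\epsilon)=\Theta\Big(\kappa_AT^{\frac12+\frac1{2(3^S-1)}}\Big).$$
*In particular, $\mathcal N_{\rm NC}=O(\kappa_AT)$ if and only if $S=\Omega(T)$. Likewise, $\mathcal N_{\rm C}=O(\kappa_A\sqrt T)$ if and only if $S\ge\log_3\log T-O(1)$.*

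*Proof.* The first formula combines Theorems 1 and 3. For the second, let $T\ge2^{23}$ and apply Theorem 4 with $M=(2^{-23}T)^{1/(2(1-3^{-S}))}$. The resulting gap is at least $2\epsilon$, and Theorem 2 matches the query bound. The last assertion holds because $T^{1/(2(3^S-1))}$ is bounded exactly when $3^S=\Omega(\log T)$. ∎

## 5 Conclusions

For deterministic methods that access $A$ and $h$ through (2), we have determined the complexity of both classes for every number of multiplier updates, up to absolute constants. The two cases differ sharply. In the convex case, each update divides the excess exponent by about three. In the non-convex case, any fixed number of updates leaves the exponent at $5/2$.

Our lower bounds use high dimension and cones built for the purpose. They make no claim about a fixed standard cone such as the orthant. We leave open whether randomization changes either trade-off.
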